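# On the Curse of Dimensionality for the Nearest Neighbor Classifier: Sharp Bounds Valid for Every Labeling

Claude

*Autonomous unpublished manuscript*

***Abstract*—The finite sample risk $R_m$ of the nearest neighbor classifier is bounded from below with no assumption on how the class depends on the features. The feature distribution is assumed only to have concentration of measure and a large effective dimension $d$. Let $P_*$ be the risk of the best rule that ignores the features. For $m\ge d$ it is shown that $P_*-R_m$ is at most a constant multiple of**

$$\left(\frac{\log^3m}{d}\right)^{1/2},\qquad\left(\frac{\log^2m}{d}\right)^{1/2},\qquad\left(\frac{\log m}{d}\right)^{1/4}$$

**under, respectively, a Poincaré inequality with a bounded density, a logarithmic Sobolev inequality, and log-concavity. Each bound is attained, up to a constant factor, by a linearly separable problem. The least sample size at which the classifier can have a fixed advantage over guessing is therefore exponential in $d^{1/3}$, $d^{1/2}$, and $d$ for the three families. A Poincaré inequality without a density still forces a sample size exponential in $d^{1/4}$. The bounds do not involve the ambient dimension, and they extend to $k$ neighbors and to regression.**

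***Index Terms*—Nearest neighbor classifier, Curse of dimensionality, Concentration of measure, Log-concave distributions, Hubs.**

## I. Introduction

The nearest neighbor classifier gives a test point the label of the closest of $m$ reference points. Cover and Hart [1] proved that its risk $R_m$ tends to a limit $R_\infty$ no larger than twice the Bayes risk. For smooth problems in $\mathbb R^n$, Psaltis, Snapp, and Venkatesh [2] obtained the expansion

$$R_m\sim R_\infty+c_2m^{-2/n}+c_3m^{-3/n}+\cdots\qquad(m\to\infty), \tag{1}$$

and related expansions are known for $k$ neighbors [3] and for weighted neighbors [4].

The authors of [2] read (1) as evidence for Bellman's curse of dimensionality: a typical problem should require a sample exponentially large in $n$. The expansion does not prove this. It holds for fixed $n$, with no control of the remainder as $n$ grows, while $m^{-2/n}$ is close to one for every subexponential sample. The question behind it remains: *For which high-dimensional problems does the nearest neighbor classifier fail, and how large must the sample be before it can begin to succeed?*

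Three kinds of partial answer are available. Minimax lower bounds [5], [6] show that some labeling is hard, but say nothing about a given one, such as a labeling by a hyperplane. Exact high-dimensional limits have been computed for fixed sample size [7] and, for kernel smoothing, in special models [8]. Finally, concentration of measure makes the distances from a test point nearly equal [9], [10]. Pestov [11] asked whether the $k$-nearest neighbor classifier suffers from the curse, and used this fact to show that a classifier based on *approximate* neighbors does. That argument does not reach the exact classifier, which can exploit arbitrarily small differences in distance.

Our main result is that concentration of measure does defeat the exact classifier, for *every* labeling. Call $P_*-R_m$ the advantage of the classifier, where $P_*$ is the smaller prior probability. For features of effective dimension $d$ and for $m\ge d$, we obtain the following.

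| Feature distribution | Advantage is at most of order | Sample needed for a fixed advantage |
|---|---|---|
| Poincaré inequality, bounded density | $(\log^3m/d)^{1/2}$ | $\exp(cd^{1/3})$ |
| Logarithmic Sobolev inequality | $(\log^2m/d)^{1/2}$ | $\exp(cd^{1/2})$ |
| Log-concave | $(\log m/d)^{1/4}$ | $\exp(cd)$ |

All three rows are sharp. Thus the exponential law suggested in [2] holds for every labeling of log-concave features, and it is false under concentration alone. In the counterexamples, a few reference points lie slightly closer to the center than the others and act as class prototypes. They are an extreme form of the hubs studied in [12].

The proof studies the map that sends a test point to the barycenter of a neighborhood of fixed probability. This map also arises in the theory of the distance to a measure [13]. Its Jacobian is proportional to the frequency of near ties among neighbors, while its range is small. Near ties must therefore be rare, and the expected vote is then almost independent of the test point. The idea of bounding ties through a divergence has a Gaussian precedent in the work of Nazarov [14]. We also borrow a use of the Poincaré inequality from [15] and a volume argument from [16]. The log-concave case relies on three recent preprints [17]–[19]. The other cases use only classical tools.

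Section II defines the classifier. Section III states the hypotheses and results. The lower bounds are proved in Section IV, and the matching examples are constructed in Section V. Section VI lists what remains open.

*On Notation:* Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. The Euclidean norm is $|\cdot|$. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm HS}$, and $DT$ is the Jacobian matrix of $T$. For a random variable or vector $Z$ we write $\|Z\|_t=(E|Z|^t)^{1/t}$ and $\operatorname{sd}Z=\|Z-EZ\|_2$. When these symbols are applied to a function on $\mathbb R^n$, the function is evaluated at the feature vector $X$. For measures, $\nu\le A\mu$ means that $d\nu/d\mu\le A$.

## II. Nearest Neighbor Classifier

Let $(X,\theta)$ be a random pair in $\mathbb R^n\times\{0,1\}$. The feature vector $X$ has law $\mu$ and covariance matrix $\Sigma$, with eigenvalues $\sigma_1^2\ge\cdots\ge\sigma_n^2$. We translate so that $EX=0$. The *labeling* is the posterior probability

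$$\eta(x)=P(\theta=1\mid X=x).$$

It may be any Borel function with values in $[0,1]$. The reference sample consists of $m$ independent copies $(X_i,\theta_i)$ of $(X,\theta)$. Let $k<m$ be odd.

*Algorithm:* Order the reference points by their distance from $x$, breaking ties by independent marks $Z_i$ uniform on $[0,1]$. Let $\hat\theta(x)$ be the majority label among the first $k$.

### A. Finite Sample Risk

For a test pair $(X,\theta)$ independent of the sample, the risk is $R_{m,k}=P(\hat\theta(X)\ne\theta)$. We write $R_m=R_{m,1}$. If $q(x)=P(\hat\theta(x)=1)$, then by independence

$$R_{m,k}=E|\theta-q(X)|.$$

### B. Chance Level

Let $P_*=\min\{P(\theta=0),P(\theta=1)\}$. Every constant $q_0\in[0,1]$ satisfies $E|\theta-q_0|\ge P_*$. Hence

$$R_{m,k}\ge P_*-E|q(X)-q_0|. \tag{2}$$

The classifier can therefore beat guessing only to the extent that $q$ varies.

## III. Sample Complexity

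The first three hypotheses below are alternative forms of concentration of measure. The last two are alternative ways of saying that the features have at least $d$ dimensions. All concern $\mu$ alone.

*Hypotheses:*

**H1.** For every bounded smooth $g$, $\operatorname{Var}g(X)\le\sigma^2E|\nabla g(X)|^2$.

**H2.** For every bounded smooth $g$ with $Eg(X)^2=1$, $E[g(X)^2\log g(X)^2]\le2\sigma^2E|\nabla g(X)|^2$.

**H3.** The law $\mu$ has a log-concave density.

**H4.** There are $d$ principal components on the scale $\sigma$, in the sense that $\sigma_d\ge\sigma/\kappa$.

**H5.** For some orthogonal projection $\Pi$ of rank $d$, the conditional law of $\Pi X$ given $X-\Pi X$ has a density bounded by $(\kappa/\sigma)^d$.

*Remarks:* H1 is the Poincaré inequality and H2 is the logarithmic Sobolev inequality. H2 implies H1, which implies $\sigma_1\le\sigma$ and the finiteness of all moments. Both are stable under products, Lipschitz maps, and bounded perturbations of the log-density [20]. Some assumption of this kind is needed, since two distant clusters can be told apart from a few points in any dimension. For $d=n$, H5 is just a bound on the density of $X$.

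*Example:* (*Generated features*). If $X$ is a $\sigma$-Lipschitz function of a standard normal vector, then H2 holds. Such features may lie on a curved manifold and have no density. ■

*Example:* (*Nuisance features*). Append $d$ independent $N(0,\sigma^2)$ coordinates to any features that satisfy H1. Then H1 and H5 hold with $\kappa=1$. ■

We can now state the main result.

**Theorem 1:** *Let $\ell=2+\log(md/k)$. For every labeling,*

$$R_{m,k}\ge P_*-C\sqrt k\,\Delta,$$

*where*

**(a)** $\Delta=\kappa^4\ell^2/\sqrt d$ *under H1 and H4;*

**(b)** $\Delta=\kappa^3\ell^{3/2}/\sqrt d$ *under H1 and H5;*

**(c)** $\Delta=\kappa^4\ell/\sqrt d$ *under H2 and H4;*

**(d)** $\Delta=(\ell/d)^{1/4}$ *under H3, with $d=\operatorname{tr}(\Sigma^2)/\sigma_1^4$.*

For regression the factor $\sqrt k$ disappears, so no choice of $k$ helps.

**Corollary 1:** *Let the response $\theta$ take values in $[0,1]$, and let $\hat\theta(x)$ be the mean response of the $k$ nearest neighbors, for any $k<m$. In each case of Theorem 1,*

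$$\|\theta-\hat\theta(X)\|_2\ge\operatorname{sd}\theta-C\Delta .$$

The next theorem shows that parts (b)–(d) cannot be improved for $k=1$.

**Theorem 2:** *There are absolute constants $n_0$ and $c_0>0$ with the following property. Let $n\ge n_0$ and $k=1$, and suppose that*

- *in case (b), $\log^2n\le\log m\le c_0\sqrt n$;*
- *in case (c), $\log^2n\le\log m\le c_0n$;*
- *in case (d), $n^{1/3}\le\log m\le c_0n$.*

*Then there is a problem in $\mathbb R^{n+1}$, with two equiprobable classes separated by a hyperplane, that satisfies the hypotheses of that case with $d\ge cn$ and $\kappa=C$, and for which*

$$R_m\le\tfrac12-c\min\{1,\Delta\}\qquad\text{and}\qquad R_m\le C\Delta^{-1/2}.$$

*Example:* (*The multidimensional problems of* [2]). In the trigonometric and the nonoverlapping uniform examples of [2], $\mu$ is uniform on a cube. In the simulated normal example its density is proportional to $e^{-|x|^2/2}\cosh x_1$, which is log-concave. Part (d) applies to all three with $d\ge n/4$. Their limiting risks are $1/4$, $0$, and about $0.225$. Yet each has $R_m\ge\frac12-o(1)$ whenever $n\to\infty$ and $\log m=o(n)$. ■

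## IV. Nonasymptotic Analysis

We first express $q$ through averages of $\eta$ over balls of fixed probability. We then smooth these balls. A single function $a(x)$, which measures near ties, controls both the smoothing error and the gradient of the smoothed average. Three separate arguments show that $a$ is small.

### A. Technical Lemmas

The first three lemmas are quoted. Put $\alpha=1$ under H1 and $\alpha=1/2$ under H2.

**Lemma 1** ([21], [22])**:** *For $t\ge2$ and smooth $g$ of polynomial growth,*

$$\|g-Eg\|_t\le C\sigma t^\alpha\|\nabla g\|_t .$$

*In particular, $\|g-Eg\|_t\le C\sigma t^\alpha$ for every 1-Lipschitz $g$.*

**Lemma 2** (the maximum entropy bound [23] and Urysohn's inequality [24])**:**

*(i) A density on $\mathbb R^d$ bounded by $A$ has covariance determinant at least $(2\pi e)^{-d}A^{-2}$.*

*(ii) A convex body in $\mathbb R^d$ with support function $h$ has volume at most $(C\,Eh(G)/d)^d$, where $G$ is standard normal.*

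Call a log-concave law *regular* if it is the restriction of a smooth positive log-concave density to a ball, normalized.

**Lemma 3:** *Let $Z$ be centered and log-concave, with covariance $A$.*

*(i) (Bizeul, Klartag, and Lehec [17, Theorem 1.1], building on work of Song and Zhang.) H1 holds for $Z$ with $\sigma^2=C\|A\|_{\rm op}$.*

*(ii) (Brazitikos and Milman [18, Theorem 1.2].) For $z>0$,*

$$P(|Z|^2\le\operatorname{tr}A-z)\le\exp\left(-z^2/(16\|A\|_{\rm HS}^2)\right).$$

*Hence $\|(\operatorname{tr}A-|Z|^2)_+\|_t\le C\sqrt t\,\|A\|_{\rm HS}$ for $t\ge1$.*

*(iii) (Fathi [25]; Letwin [19, Theorem 2.5].) If the law of $Z$ is regular, there is a field $\tau$ of positive definite matrices such that, for every smooth vector field $T$,*

$$E\langle Z,T(Z)\rangle=E\operatorname{tr}\big(\tau(Z)DT(Z)\big),\qquad E\tau(Z)=A,\qquad E\|\tau(Z)\|_{\rm HS}^2\le2\operatorname{tr}(A^2).$$

Part (ii) follows from the form given in [18] because $\delta+(1-\delta)\log(1-\delta)\ge\delta^2/2$. In [19], part (iii) is stated for the kernel $\tau_0$ of $A^{-1/2}Z$, as $E\operatorname{tr}(B\tau_0B\tau_0)\le2\operatorname{tr}(B^2)$ for symmetric $B$. Take $B=A$ and $\tau=A^{1/2}\tau_0A^{1/2}$.

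We repeatedly use a change of measure. If $\nu\le e^t\mu$ are probability measures and $t\ge1$, then

$$\int|g|\,d\nu\le\Big(\int|g|^t\,d\nu\Big)^{1/t}\le e\,\|g\|_{L^t(\mu)}. \tag{3}$$

**Lemma 4:** *Assume H1 or H2 with $\sigma=1$. If $\nu\le e^t\mu$ is a probability measure and $t\ge2$, then*

$$\Big|\int y\,d\nu\Big|\le Ct^\alpha,\qquad\|\operatorname{Cov}\nu-\Sigma\|_{\rm HS}\le Ct^{2\alpha},\qquad\|\operatorname{Cov}\nu\|_{\rm op}\le Ct^{2\alpha}.$$

*Proof:* The first bound follows from (3) and Lemma 1 applied to linear functions. Let $B$ be symmetric with $\|B\|_{\rm HS}=1$. The function $|Bx|$ is 1-Lipschitz and $E|BX|^2\le1$, so $\|BX\|_t\le Ct^\alpha$. A second application of Lemma 1 gives

$$\|\langle X,BX\rangle-\operatorname{tr}(B\Sigma)\|_t\le Ct^{2\alpha}.$$

By (3) and duality, $\|\int yy^Td\nu-\Sigma\|_{\rm HS}\le Ct^{2\alpha}$. Together with the first bound this gives the second. The third follows because $\|\Sigma\|_{\rm op}\le1$. ■

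### B. Representation of the Risk

Fix $x$ and define

$$U_i=\mu\{y:|y-x|<|X_i-x|\}+Z_i\,\mu\{y:|y-x|=|X_i-x|\}.$$

The $U_i$ are independent and uniform on $[0,1]$, and almost surely they order the reference points as the algorithm does. For $0<u<1$ let $\chi_{x,u}(y)=P(U_i\le u\mid X_i=y)$. Up to a $\mu$-null set, this function is one inside a certain ball centered at $x$, zero outside it, and constant on its boundary. Its integral is $u$. Put

$$\eta_u(x)=\frac1u\int\eta\,\chi_{x,u}\,d\mu,\qquad\omega(u)=\operatorname{sd}\eta_u(X).$$

Let $U$ be the $(k+1)$st smallest of the $U_i$. Its law is $\mathrm{Beta}(k+1,m-k)$ for every $x$. Given $U=u$, the number of votes for class 1 is binomial with parameters $k$ and $\eta_u(x)$. Thus

$$q(x)=E\,G_k(\eta_U(x)),\qquad G_k(z)=P(\mathrm{Bin}(k,z)>k/2).$$

With $k=2j+1$ we have $0\le G_k'\le k\binom{2j}{j}4^{-j}\le\sqrt k$. Choosing $q_0=E\,G_k(\int\eta_U\,d\mu)$ in (2) gives

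$$R_{m,k}\ge P_*-\sqrt k\,E\omega(U). \tag{4}$$

For regression, let $\eta(x)=E(\theta\mid X=x)$. Then $E\hat\theta(x)=E\eta_U(x)$, and the inequalities of Jensen and Minkowski give

$$\|\theta-\hat\theta(X)\|_2\ge\operatorname{sd}\theta-E\omega(U). \tag{5}$$

Let $p=p(u)=2+\log(d/u)$, and let $\Delta(p)$ denote $\Delta$ with $p$ in place of $\ell$. We shall prove

$$\omega(u)\le C\Delta(p). \tag{6}$$

Since $E(1/U)=m/k$, Markov's inequality gives $P(p(U)>\ell+z)\le e^{-z}$. Hence $E\Delta(p(U))\le C\Delta$, and Theorem 1 and Corollary 1 follow from (4)–(6).

### C. Soft Neighborhoods

Fix $u$ and a parameter $\beta>0$. Let $\phi(z)=1/(1+e^{-z})$, and define

$$w_x(y)=\phi\Big(\beta\big(s(x)-\tfrac12|y-x|^2\big)\Big),$$

where $s(x)$ is the unique number for which $\int w_x\,d\mu=u$. The function $s$ is smooth by the implicit function theorem. Set

$$a(x)=\frac1u\int w_x(1-w_x)\,d\mu\in(0,1),\qquad\rho_x=\frac{w_x}{u}\,\mu,\qquad\nu_x=\frac{w_x(1-w_x)}{u\,a(x)}\,\mu .$$

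The probability measure $\rho_x$ is a soft ball, and $\nu_x$ is its boundary layer. The number $a(x)$ is the mass of the layer relative to the ball. Let $\bar y(x)$ and $M(x)$ be the mean and covariance of $\nu_x$, and put

$$T(x)=\int y\,d\rho_x(y),\qquad\tilde\eta(x)=\int\eta\,d\rho_x .$$

Since $\phi'=\phi(1-\phi)$, we have $\nabla_xw_x(y)=\beta w_x(1-w_x)(\nabla s(x)-x+y)$. The $\mu$-integral of this expression vanishes. Therefore

$$\nabla s(x)=x-\bar y(x),\qquad\nabla_xw_x(y)=\beta w_x(1-w_x)\,(y-\bar y(x)). \tag{7}$$

Differentiation under the integral sign now gives

$$DT=\beta aM,\qquad\nabla\tilde\eta=\beta a\int\eta(y)(y-\bar y)\,d\nu_x,\qquad\nabla a=\beta a\int(1-2w_x(y))(y-\bar y)\,d\nu_x. \tag{8}$$

By the Cauchy–Schwarz inequality, both gradients have length at most

$$\Lambda=\beta a\,\|M\|_{\rm op}^{1/2}.$$

Next we bound the smoothing error. The functions $w_x$ and $\chi=\chi_{x,u}$ have the same integral, and $0\le\eta\le1$. Hence

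$$u\,|\tilde\eta(x)-\eta_u(x)|\le\int(w_x-\chi)_+\,d\mu=\int(\chi-w_x)_+\,d\mu .$$

Recall that $w_x$ decreases with the distance from $x$. If $w_x\le\frac12$ on the boundary of the ball that defines $\chi$, then $(w_x-\chi)_+\le2w_x(1-w_x)$. Otherwise $(\chi-w_x)_+\le2w_x(1-w_x)$. In either case $|\tilde\eta-\eta_u|\le2a$. Under H1 we conclude that

$$\operatorname{sd}a\le\sigma\|\Lambda\|_2,\qquad\omega(u)\le2\|a\|_2+\sigma\|\Lambda\|_2. \tag{9}$$

Finally, $\rho_x\le e^p\mu$ and $\nu_x\le e^{t(x)}\mu$, where $t(x)=2+\log\frac1{ua(x)}$. Write $\bar a=Ea(X)$ and $\tilde a=a+1/d\le2$. Then

$$a(x)\,t(x)^j\le\tilde a(x)\,p^j\qquad(0\le j\le2). \tag{10}$$

Indeed, $t\le p$ when $a\ge1/d$. For smaller $a$, use the fact that $a\,(2+\log\frac1{ua})^j$ increases with $a$ on $(0,1]$.

### D. Proof of Parts (a) and (c)

Rescale so that $\sigma=1$. Then $\kappa\ge1$. Lemma 4 and (10) give

$$|T|\le Cp^\alpha,\qquad a\,\|M-\Sigma\|_{\rm HS}\le Cp^{2\alpha},\qquad\Lambda\le C\beta p^\alpha\tilde a. \tag{11}$$

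Let $N=\|\tilde a\|_2$. Choose $\beta=c/(\kappa p^\alpha)$ with $c$ so small that $\|\Lambda\|_2\le N/(4\kappa)$. By (9),

$$\operatorname{sd}a\le\frac N{4\kappa},\qquad\bar a\ge\frac34N-\frac1d,\qquad\omega(u)\le3N. \tag{12}$$

The Jacobian of $T/\beta$ is thus close to the constant matrix $\bar a\Sigma$. The Poincaré inequality will make $T/\beta$ close to the corresponding linear map, which is compatible with the bound on $|T|$ only if $\bar a$ is small.

Let $\Pi$ project onto the first $d$ principal axes, and let $A=\|\Pi\Sigma\|_{\rm HS}$. By H4,

$$A\ge\frac{\sqrt d}{\kappa^2},\qquad\operatorname{sd}(\Pi\Sigma X)=\Big(\sum_{i\le d}\sigma_i^6\Big)^{1/2}\ge\frac A\kappa .$$

The vector field $W(x)=\Pi\,(T(x)/\beta-\bar a\Sigma x)$ has Jacobian

$$DW=a\,\Pi(M-\Sigma)+(a-\bar a)\,\Pi\Sigma .$$

Applying H1 to each coordinate of $W$ and using (11) and (12), we obtain

$$\operatorname{sd}W\le Cp^{2\alpha}+\frac{NA}{4\kappa}.$$

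It follows that

$$\frac{\bar aA}\kappa\le\operatorname{sd}(\bar a\,\Pi\Sigma X)\le\frac{\operatorname{sd}T}\beta+\operatorname{sd}W\le C\kappa p^{2\alpha}+\frac{NA}{4\kappa}.$$

Substituting the lower bound on $\bar a$ from (12) gives

$$\frac N2\le\frac1d+\frac{C\kappa^2p^{2\alpha}}A\le\frac{C\kappa^4p^{2\alpha}}{\sqrt d}.$$

This proves (6) in cases (a) and (c). ■

### E. Proof of Part (b)

Again let $\sigma=1$. Let $\Pi$ be as in H5, and let $\mathcal E$ be its range. The density of $\Pi X$ is at most $\kappa^d$, so Lemma 2(i) gives $\kappa\ge(2\pi e)^{-1/2}$. We may therefore assume $p\le\sqrt d$, since otherwise (6) is trivial. In particular $d\ge4$.

Take $\beta=1$. By (9) and the last bound in (11), which used only H1,

$$\omega(u)\le Cp\,\|\tilde a\|_2. \tag{13}$$

Fix $z\in\mathcal E^\perp$ and consider the map $F(x)=\Pi T(x+z)$ from $\mathcal E$ to $\mathcal E$. We compare its Jacobian with the volume of its range.

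*Jacobian:* By (8), $DF$ is $a(x+z)$ times the covariance of the projection of $\nu_{x+z}$ onto $\mathcal E$. That projection has a density, so $DF$ is positive definite and $F$ is injective. Where $a\ge1/d$, the density is at most $e^p\kappa^d\le(e\kappa)^d$. At such points Lemma 2(i) gives

$$\det DF\ge(ca/\kappa^2)^d .$$

*Range:* By (3), $\langle v,F(x)\rangle\le h(v):=e\|\langle v,X\rangle\|_p$ for all $v\in\mathcal E$. So the range of $F$ lies in the convex body with support function $h$. For $G$ standard normal in $\mathcal E$ and independent of $X$, Lemma 1 gives

$$Eh(G)\le e\,\|\langle G,X\rangle\|_p\le C\sqrt p\,\|\Pi X\|_p\le C\sqrt p\,(\sqrt d+Cp)\le C\sqrt{pd}.$$

By Lemma 2(ii), the range has volume at most $(C\sqrt{p/d})^d$.

The change of variables formula now yields

$$\int_{\mathcal E}a(x+z)^d\,1\{a(x+z)\ge1/d\}\,dx\le\big(C\kappa^2\sqrt{p/d}\big)^d .$$

Multiply by the bound $\kappa^d$ on the conditional density and average over $z$. This gives $\|a\,1\{a\ge1/d\}\|_d\le C\kappa^3\sqrt{p/d}$. Hence $\|\tilde a\|_2\le C\kappa^3\sqrt{p/d}$, and (13) proves (6). ■

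### F. Proof of Part (d)

Log-concavity improves on the preceding cases because it makes $T$ nonexpansive.

**Lemma 5:** *Under H3, $\|DT(x)\|_{\rm op}\le1$ for all $x$, $u$, and $\beta$.*

*Proof:* We display the dependence on $u$. The function $\log\phi$ is concave and increasing, so $\phi(\beta(s-\frac12|y-x|^2))$ is jointly log-concave in $(x,s,y)$. By Prékopa's theorem [24], its $\mu$-integral in $y$ is log-concave in $(x,s)$. The set where this integral is at least $u$ is the epigraph of $s_u$. Hence $s_u$ is convex.

The derivative $\partial_uw_x$ is proportional to $w_x(1-w_x)$ and has $\mu$-integral one. It is therefore $d\nu_x/d\mu$. By (7),

$$\partial_u\big[u\,(x-T_u(x))\big]=x-\bar y_u(x)=\nabla s_u(x).$$

Also $uT_u(x)=\int yw_x\,d\mu\to0$ as $u\to0$. For any two points $x,x'$ we thus have

$$u\,\big\langle x-T_u(x)-x'+T_u(x'),\,x-x'\big\rangle=\int_0^u\langle\nabla s_v(x)-\nabla s_v(x'),\,x-x'\rangle\,dv\ge0 .$$

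So $I-DT$ is positive semidefinite. By (8), $DT$ is symmetric and positive semidefinite as well. ■

It suffices to treat regular $\mu$. Indeed, convolving with a narrow normal density and restricting to a large ball approximates $\mu$ in total variation and in covariance. For fixed $m$ and a fixed conditional law of $\theta$, both sides of the inequalities in Theorem 1 and Corollary 1 converge under this approximation.

Center $\mu$ and rescale so that $\sigma_1=1$. Then $d=\operatorname{tr}(\Sigma^2)$. We may assume $p\le d$, and we take $\beta=(p/d)^{1/4}$. Lemma 5 gives $\Lambda^2\le\beta a$. By Lemma 3(i) and (9),

$$\operatorname{sd}a\le C\sqrt{\beta\bar a},\qquad\omega(u)\le2\bar a+C\sqrt{\beta\bar a}. \tag{14}$$

It remains to show that $\bar a\le C\beta$. We estimate $E\langle X,T(X)\rangle$ from both sides.

*Upper bound:* Given $X$, let $X'$ have law $\rho_X$. Then $E\langle X,T(X)\rangle=E\langle X,X'\rangle$. We use the identity

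$$2\langle X,X'\rangle=|X'-X|^2-|X'-2X|^2+3|X|^2 .$$

Since $w_x$ decreases with the distance from $x$, we have $\int|y-x|^2d\rho_x\le\int|y-x|^2d\mu$. So $E|X'-X|^2\le2\operatorname{tr}\Sigma$.

The law of $(X,X')$ is at most $e^p\mu\otimes\mu$. Under $\mu\otimes\mu$, the vector $y-2x$ is centered and log-concave with covariance $5\Sigma$. By (3) and Lemma 3(ii), $E|X'-2X|^2\ge5\operatorname{tr}\Sigma-C\sqrt{pd}$. The traces cancel, leaving

$$E\langle X,T(X)\rangle\le C\sqrt{pd}=C\beta^2d. \tag{15}$$

*Lower bound:* Let $\tau$ be the field of Lemma 3(iii) for $X$. Fix $x$, and consider the vector $\tau(x)^{1/2}(y-y')/\sqrt2$. Under $\mu\otimes\mu$ it is centered and log-concave. Its covariance has trace $\operatorname{tr}(\tau(x)\Sigma)$ and Hilbert–Schmidt norm at most $\|\tau(x)\|_{\rm HS}$. Under $\nu_x\otimes\nu_x\le e^{2t(x)}\mu\otimes\mu$, its mean square length is $\operatorname{tr}(\tau(x)M(x))$. By (3) and Lemma 3(ii),

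$$\operatorname{tr}(\tau M)\ge\operatorname{tr}(\tau\Sigma)-C\sqrt{t(x)}\,\|\tau\|_{\rm HS}.$$

Lemma 3(iii) gives $E\operatorname{tr}(\tau\Sigma)=d$ and $E\|\tau\|_{\rm HS}^2\le2d$, and so $\|\operatorname{tr}(\tau\Sigma)\|_2\le\sqrt2\,d$. Using (8) and (10),

$$E\langle X,T(X)\rangle=\beta\,E[a\operatorname{tr}(\tau M)]\ge\beta\big(\bar ad-\sqrt2\,d\operatorname{sd}a-C\sqrt{pd}\big). \tag{16}$$

Together, (14)–(16) give $\bar a\le C\beta+C\sqrt{\beta\bar a}+C\beta^2$. Since $\beta\le1$, it follows that $\bar a\le C\beta$. This proves (6) and completes the proof of Theorem 1 and Corollary 1. ■

## V. Discussion

We now prove Theorem 2. Put $b=\log m$. We take $n_0$ large and $c_0$ small, so that $b$ is large and $b/n$ is small. The symbol $o(1)$ refers to the limit $b\to\infty$, $b/n\to0$.

All three examples have the form

$$X=(\xi,\,r\Omega)\in\mathbb R\times\mathbb R^n,\qquad\theta=1\{\xi>0\}.$$

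Here $\Omega$ is uniform on the unit sphere and independent of $(\xi,r)$. The pair $(\xi,r)$ has a density $\psi$ that is even in $\xi$ and vanishes unless $|\xi|\le L$ and $r\le\sqrt n$. We call $h=\sqrt n-r$ the *depth* of the point. The nearest neighbor will be unusually deep, and deep points will tend to have large $|\xi|$.

*Example:* (*Hubs; cases* (b) *and* (c)). Let $\alpha=1$ in case (b) and $\alpha=1/2$ in case (c). Put $L=(b/4)^\alpha$. Let $\xi$ have density proportional to $\exp(-|\xi|^{1/\alpha})$ on $[-L,L]$, and let

$$h=48|\xi|+Z,$$

where $Z$ is independent and uniform on $[0,1]$. Then $r\ge\sqrt n/2$.

Each of $\xi$, $Z$, and $\sqrt n\,\Omega$ satisfies H1 with an absolute constant, and H2 in case (c) [20]. The vector $X$ is a $C$-Lipschitz function of these three, so it satisfies the same hypothesis with $\sigma=C$. Its density is at most $C^{n+1}$, because the sphere of radius $\sqrt n/2$ has area at least $c^n$. Also $\sigma_n\ge1/2$. So H5 and H4 hold with $\kappa=C$. ■

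*Example:* (*A truncated double cone; case* (d)). Put $L=0.1(n/b)^{1/4}$, so that $1\le L\le0.1\sqrt b$. Let $X=(\xi,y)$ have density proportional to $e^{-|y|^2/2}$ on the convex set

$$\{|\xi|\le L,\ |\xi|+|y|\le\sqrt n\}.$$

This density is log-concave. The depth has density proportional to $\min\{L,h\}\,r^{n-1}e^{-r^2/2}$. Relative to its value at $h=0$, the factor $r^{n-1}e^{-r^2/2}$ is at most $Ce^{-h^2}$, and it equals $\exp(-h^2+O(1+h^3/\sqrt n))$ for $h\le\sqrt n/2$. Hence, for fixed $z>0$,

$$P(h\ge z\sqrt b)=m^{-z^2+o(1)}. \tag{17}$$

Moreover $E\xi^2\le Eh^2\le C$, and the other $n$ eigenvalues of $\Sigma$ lie in $[1/4,1]$. So $d\ge cn$. ■

In all three cases $\xi$ has a density bounded by $C$, the ratio $L/\sqrt n$ is small, and $L\sqrt{b/n}$ is within constant factors of $\Delta$.

### A. Location of the Nearest Neighbor

Fix a test point $(\xi_0,r_0\Omega_0)$. By symmetry let $\xi_0>0$. Outside a set of test points of probability $C/n$, we have $\xi_0\le\sqrt b$ and, in case (d), depth at most $1.1\sqrt b$. We assume this from now on.

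Describe a reference point by $(\xi,r,V)$, where $V=\langle\Omega,\Omega_0\rangle$. The variable $V$ is independent of $(\xi,r)$ and has density proportional to $(1-V^2)^{(n-3)/2}$. Thus, for fixed $z>0$,

$$P\big(V\ge z\sqrt{b/n}\big)=m^{-z^2/2+o(1)}. \tag{18}$$

The nearest neighbor is the reference point that maximizes the score

$$S=\xi_0\xi+r_0rV-\tfrac12(\xi^2+r^2).$$

If $\Psi$ is the distribution function of $S$, the law $Q$ of the nearest neighbor has density proportional to

$$\psi(\xi,r)\,(1-V^2)^{(n-3)/2}\,\Psi(S)^{m-1}. \tag{19}$$

Let $\varepsilon=Q(\xi<0)$ be the conditional probability of error. Put $v_0=\frac14\sqrt{b/n}$ and

$$\mathcal W=\{\xi<0,\ r\ge\sqrt n/2,\ V\ge v_0\},\qquad\mathcal W'=\mathcal W\cap\{\xi\le-L/2\}.$$

**Assertion 1:** $Q(\mathcal W)\ge\varepsilon-1/n$ *and* $Q(\mathcal W')\ge c\,(\varepsilon-1/n)$.

*Proof in cases* (b) *and* (c)*:* By (18), a reference point has $\xi\ge L-1$ and $V\ge2v_0$ with probability at least $m^{-3/8+o(1)}$. So with probability at least $1-1/n$, the sample contains such a point and every reference point has $|V|\le3\sqrt{b/n}$. We work on this event.

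Let $r_*=\sqrt n-48L-1$ and $g=r-r_*$, so that $g\ge48(L-|\xi|)$. Up to an additive constant, the score is

$$r_0r_*V-g\,(r_*+g/2-r_0V)+\tfrac12(L^2-\xi^2)-\xi_0(L-\xi).$$

Since $\frac12(L^2-\xi^2)\le Lg$, this is at most $r_0r_*V-g\sqrt n/4$ for every reference point. The special point has $g\le49$, so its value is at least $2r_0r_*v_0-C\sqrt n\ge r_0r_*v_0$.

The nearest neighbor therefore satisfies $r_0r_*(V-v_0)\ge g\sqrt n/4$. It follows that $V\ge v_0$ and $g\le12\sqrt b$, whence $L-|\xi|\le\sqrt b/4\le L/2$. Thus $Q(\mathcal W')\ge\varepsilon-1/n$.

*Proof in case* (d)*:* By (17) and (18), both of the following hold with probability at least $1-1/n$:

- Every reference point has $h\le1.1\sqrt b$ and $\sqrt n\,|V|\le1.5\sqrt b$.
- Some reference point has $h\ge0.55\sqrt b$ and $\sqrt n\,V\ge1.1\sqrt b$.

For the second statement, note that $0.55^2+1.1^2/2<1$. On this event every score has the form

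$$S=-n/2+\sqrt n\,(h+\sqrt n\,V)+O(b).$$

The nearest neighbor therefore has $h+\sqrt n\,V\ge1.6\sqrt b$. This forces $h\ge0.1\sqrt b\ge L$ and $V\ge v_0$. Hence $Q(\mathcal W')+Q(\mathcal G)\ge\varepsilon-1/n$, where

$$\mathcal G=\{-L/2<\xi<0,\ L\le h\le1.1\sqrt b,\ v_0\le V\le1.5\sqrt{b/n}\}\subset\mathcal W\setminus\mathcal W'.$$

On $\mathcal G$, decrease $\xi$ by $L/2$ and increase $V$ by the amount $\delta'(\xi,r)$ that restores the score. Then $0\le\delta'\le4L^2/n$. This injection into $\mathcal W'$ preserves Lebesgue measure, $\psi$, and $S$. It multiplies (19) by at least $\exp(-Cn\delta'(V+\delta'))\ge c$, by the choice of $L$. So $Q(\mathcal W')\ge c\,Q(\mathcal G)$, and both claims follow. ■

### B. Reflection of the Errors

On $\mathcal W$ consider the map

$$(\xi,r,V)\mapsto(-\xi,r,V-\delta),\qquad\delta=\frac{2\xi_0|\xi|}{r_0r}.$$

It is injective, preserves Lebesgue measure, $\psi$, and $S$, and turns a neighbor of the wrong class into one of the right class. On the support of $\psi$ we have $\delta\le8L\sqrt b/n\le v_0\le V$. Hence

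$$\frac{1-V^2}{1-(V-\delta)^2}\le1-\delta(2V-\delta)\le e^{-V\delta}.$$

The map therefore multiplies (19) by at least $e^{(n-3)V\delta/2}\ge1+c\,\xi_0|\xi|\sqrt{b/n}$. Integrating over $\mathcal W$ gives

$$1-Q(\mathcal W)\ge Q(\xi>0)\ge Q(\mathcal W)+c\,\xi_0\Delta\,Q(\mathcal W').$$

By Assertion 1, $\varepsilon\le(2+c\,\xi_0\Delta)^{-1}+1/n$. Averaging over the test point,

$$R_m\le E\,\frac1{2+c|\xi|\Delta}+\frac Cn .$$

Because $\xi$ has a bounded density, $P(|\xi|\ge c)\ge\frac12$ and $E|\xi|^{-1/2}\le C$. These facts give the first and second bounds of Theorem 2, respectively. The term $C/n$ is absorbed, since $cn^{-1/2}\le\Delta\le Cn^{1/2}$. ■

*Remark:* Take the hub example (b) with $\log m$ about $An^{1/3}$, where $A$ is a large constant. With probability tending to one, all distances from the test point to the reference points are $(1+o(1))\sqrt{2n}$. Nevertheless the risk is at most $CA^{-3/4}$. Near equality of distances therefore does not imply that the classifier fails, even under H1.

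## VI. Conclusion

For concentrated features of high effective dimension, the nearest neighbor classifier is essentially no better than guessing until the sample is extremely large. This holds even for noiseless classes separated by a hyperplane, which other methods learn from a sample linear in the ambient dimension. The threshold is exponential in $d^{1/3}$, $d^{1/2}$, or $d$, according to the form of concentration.

Three points remain open. Under H1 and H4 alone, with no density, our results place the exponent between $1/4$ and $1/3$. We have not determined the best dependence on $k$ or on $\kappa$. Finally, the proofs use the Euclidean distance. They cover any Mahalanobis distance or fixed feature map once the hypotheses are checked for the transformed features, but they do not cover general norms.

## References

[1] T. M. Cover and P. E. Hart, "Nearest neighbor pattern classification," *IEEE Trans. Inform. Theory*, vol. 13, 1967.

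[2] D. Psaltis, R. R. Snapp, and S. S. Venkatesh, "On the finite sample performance of the nearest neighbor classifier," *IEEE Trans. Inform. Theory*, vol. 40, 1994.

[3] R. R. Snapp and S. S. Venkatesh, "Asymptotic expansions of the $k$ nearest neighbor risk," *Ann. Statist.*, vol. 26, 1998.

[4] R. J. Samworth, "Optimal weighted nearest neighbour classifiers," *Ann. Statist.*, vol. 40, 2012.

[5] C. J. Stone, "Optimal global rates of convergence for nonparametric regression," *Ann. Statist.*, vol. 10, 1982.

[6] S. Kpotufe, "$k$-NN regression adapts to local intrinsic dimension," in *Advances in Neural Information Processing Systems 24*, 2011.

[7] P. Hall, J. S. Marron, and A. Neeman, "Geometric representation of high dimension, low sample size data," *J. Roy. Statist. Soc. B*, vol. 67, 2005.

[8] J. A. Zavatone-Veth and C. Pehlevan, "Nadaraya–Watson kernel smoothing as a random energy model," *J. Stat. Mech.*, 2025.

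[9] K. Beyer, J. Goldstein, R. Ramakrishnan, and U. Shaft, "When is 'nearest neighbor' meaningful?" in *Proc. Int. Conf. Database Theory*, 1999.

[10] V. Pestov, "On the geometry of similarity search: Dimensionality curse and concentration of measure," *Inform. Process. Lett.*, vol. 73, 2000.

[11] V. Pestov, "Is the $k$-NN classifier in high dimensions affected by the curse of dimensionality?" *Comput. Math. Appl.*, vol. 65, 2013.

[12] M. Radovanović, A. Nanopoulos, and M. Ivanović, "Hubs in space: Popular nearest neighbors in high-dimensional data," *J. Mach. Learn. Res.*, vol. 11, 2010.

[13] F. Chazal, D. Cohen-Steiner, and Q. Mérigot, "Geometric inference for probability measures," *Found. Comput. Math.*, vol. 11, 2011.

[14] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," in *Geometric Aspects of Functional Analysis*. Springer, 2003.

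[15] T. A. Courtade, M. Fathi, and A. Pananjady, "Existence of Stein kernels under a spectral gap, and discrepancy bounds," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 55, 2019.

[16] B. Klartag and E. Milman, "Centroid bodies and the logarithmic Laplace transform: A unified approach," *J. Funct. Anal.*, vol. 262, 2012.

[17] P. Bizeul, B. Klartag, and J. Lehec, "Presenting a proof of the Kannan–Lovász–Simonovits conjecture," arXiv:2610.05474, 2026.

[18] S. Brazitikos and E. Milman, "Thin-shell implies small-ball deviation via Gaussian tilts," arXiv:2608.20816, 2026.

[19] B. Letwin, "The KLS constant is $O(\log^{1/4}n)$," arXiv:2607.24164, 2026.

[20] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[21] S. Aida and D. Stroock, "Moment estimates derived from Poincaré and logarithmic Sobolev inequalities," *Math. Res. Lett.*, vol. 1, 1994.

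[22] F. Götze and H. Sambale, "Higher order concentration in presence of Poincaré-type inequalities," in *High Dimensional Probability VIII*. Birkhäuser, 2019.

[23] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[24] S. Artstein-Avidan, A. Giannopoulos, and V. D. Milman, *Asymptotic Geometric Analysis, Part I*. Amer. Math. Soc., 2015.

[25] M. Fathi, "Stein kernels and moment maps," *Ann. Probab.*, vol. 47, 2019.
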